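# Short Proofs for Transaction Posting and Pricing on Layer 2 Blockchains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two main theorems of Wang, Crapis and Moallemi on the operation of a Layer 2 (L2) blockchain. (1) For nonnegative Markov gas prices and discounted costs, we prove the optimality of threshold posting by a single exchange argument. (2) For i.i.d. gas prices with finite mean and a positive density on $(0,\infty)$, we prove the convergence of their adaptive fee mechanism by two martingale arguments. The original parameter conditions suffice when posting minimizes the long-run average cost. Under discounting we also assume that the profit crosses zero once, from below. When the two target fees differ, the limiting share of updates spent on the wrong objective is $O(1/\kappa)$ with $\kappa$ postings per update, improving the original $O(1/\sqrt\kappa)$. (3) We show by examples that the original statements fail without additional hypotheses of these kinds.

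## 1 Introduction

An L2 sequencer collects transactions, charges a fee for each, and pays a fluctuating gas price to record them on Layer 1 (L1). Wang, Crapis and Moallemi [9] model this activity and answer two questions.

1. **When to Post:** The sequencer should post its whole queue once the queue exceeds a price-dependent threshold, and otherwise post nothing [9, Theorem 1].
2. **What to Charge:** A mechanism that switches between budget balance updates and congestion control updates learns both target fees. With enough observations per update, it mostly follows the larger one [9, Theorem 4].

We reprove both answers without using any lemma of [9].

1. **Threshold Policy by Exchange:** The original proof passes through concavity of the value function, unimodality in the batch size, and a chord inequality. We replace all three by two policy comparisons at one stopping time. The argument covers every nonnegative Markov price process.

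2. **Fee Convergence by Counting Switches:** The original proof uses a stochastic approximation theorem from [4], a coupling with auxiliary Markov chains, and the Berry–Esseen theorem. We use the fact that switches in the two directions alternate, one supermartingale, and Chebyshev's inequality. This gives all four original conclusions, with a better rate in the last. Both proofs need moment, continuity, positivity and sign properties of a posting period. We verify these for i.i.d. prices with finite mean and a positive density on $(0,\infty)$, except that the sign of the profit remains a hypothesis under discounting.

3. **Counterexamples to the Unrestricted Statements:** The threshold theorem fails for the untruncated Gaussian prices of [9], whose proof tacitly treats prices as nonnegative. The fee theorem fails for some i.i.d. price laws. Under discounting, the original conditions do not ensure that a budget balance fee exists.

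Section 2 fixes the model, Sections 3 and 4 treat posting and pricing, and Section 5 gives the examples. Appendix A contains the remaining proofs.

### 1.1 Literature Review

Threshold rules for batch service are classical; see Deb and Serfozo [3]. A standard route to them compares the increments of the value function with the per-item cost or reward, as in Wang and Pang [10, Lemma 2]. With a random price, that comparison can fail when the price is high. Our observation is that it holds at every price at which any batch is worth posting.

For rollups, Mamageishvili and Felten [5] found threshold behavior numerically under quadratic delay costs. Bar-On and Mansour [1] treat purely fixed posting costs by moving transactions between batches, and purely proportional costs by a stopping problem for one transaction. Our exchange draws on both ideas and allows both costs at once. The closest work is [9]. Its proof of the threshold theorem ends by using, for the value function $J$ at a fixed price,
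$$J(Q+A)-J(A)\le \tfrac{Q}{Q+1}\bigl(J(Q+1+A)-J(A)\bigr).$$
The concavity cited there gives the reverse inequality, so our argument also closes a gap.

On the pricing side, we take from [9] the mechanism, the idea of coupling Poisson arrivals at two fees, and the renewal identity for a posting period. The supermartingale argument is that of Robbins and Siegmund [7], written out in full. Restarting the system at an exogenous geometric time follows an idea of Ross [8]. Pavloff and Oshitani [6] study a related fee control problem with fixed demand and posting times.

## 2 Model

**Queue Dynamics.** At L1 block $t$ the sequencer sees the queue length $Q_t$ and the gas price $P_t$, and posts $S_t\in\{0,\dots,Q_t\}$ transactions. Then
$$Q_{t+1}=Q_t-S_t+A_t,$$
where the arrivals $A_t$ are i.i.d. with finite mean.

**L1 Gas Price Dynamics.** The prices form a time-homogeneous Markov chain on $[0,\infty)$, independent of the arrivals. One example is the autoregression $P_{t+1}=\theta\mu+(1-\theta)P_t+\sigma\omega_t$ of [9], with standard normal $\omega_t$, truncated at zero.

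**Cost Structure.** Let $a>0$ and $b_0,b_1\ge0$, with $b_0+b_1>0$. Block $t$ costs
$$c_t=a(Q_t-S_t)+(b_0+b_1S_t)P_t\mathbf 1_{\{S_t>0\}}.$$
Since $P_t\ge0$, removing one transaction from a batch saves at least $b_1P_t$. Adding $n$ transactions to a batch, possibly an empty one, costs at most $(b_0+b_1n)P_t$.

**Objective Function.** For $\gamma\in(0,1)$, let $J(q,P)$ be the least value of $\mathbb E\sum_{t\ge0}\gamma^tc_t$ from the state $(q,P)$. It is finite, because never posting has finite cost. We use the basic theorem of dynamic programming for nonnegative costs and finite action sets, which also allows $\gamma=1$ [2, Chapter 9]: the Bellman equation holds, and a policy that always selects a minimizer in it is optimal among all nonanticipating policies, including randomized ones.

## 3 Optimal Posting Strategy

Fix the current price $P$, and let
$$W(r)=ar+\gamma\,\mathbb E[J(r+A_0,P_1)\mid P_0=P].$$
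This is the least cost from $(r,P)$ when nothing is posted at time $0$. With $q$ transactions queued, the Bellman equation compares $W(q)$ with $(b_0+b_1n)P+W(q-n)$ for $1\le n\le q$.

**Theorem 1. Threshold Policy.** *For nonnegative Markov prices there are thresholds $Q^*(P)\in\{0,1,\dots,\infty\}$ such that the policy*
$$S_t^*=\begin{cases}Q_t&\text{if }Q_t>Q^*(P_t),\\ 0&\text{if }Q_t\le Q^*(P_t)\end{cases}$$
*is optimal. Explicitly, it posts in state $(q,P)$ exactly when*
$$(b_0+b_1q)P<W(q)-W(0).\tag{1}$$

*Proof.* See Appendix A. ∎

The reason is that postponing a batch affects its fixed and proportional charges through the same price. If one transaction would gain by waiting, counting only its delay and its proportional charge, then so would every batch. Hence, at a price where some batch is worth posting, no transaction is worth leaving behind.

## 4 Layer 2 Pricing

**Arrival Rate.** Fees lie in $I=[0,\lambda_0/(2k)]$, where $\lambda_0,k>0$. At fee $g$, arrivals are Poisson with mean $\lambda(g)=\lambda_0-kg$.

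**Price Assumption.** Throughout this section, prices are i.i.d. on $(0,\infty)$, with an everywhere positive density and finite mean $\mu$.

**Posting Rule.** The posting problem in [9] is discounted, whereas its pricing proofs treat the policy as minimizing stationary cost. We cover both criteria together.

Call block $t$ *cheap* if $(b_0+b_1)P_t<a$, and let $L\ge1$ be the first cheap block after time $0$. The law of $L$ is geometric and does not depend on the policy. Emptying the queue at a cheap block never hurts: posting $r$ leftover transactions costs at most the delay charge $ar$ that it saves, and their absence raises no later cost. We may therefore restart the problem at each cheap block. For $\gamma\in(0,1]$ and fee $g$, put
$$W_g(r)=\min\mathbb E\sum_{t=0}^{L}\gamma^tc_t\qquad\text{subject to }Q_0=r,\ S_0=0,\ S_L=Q_L.$$
For $\gamma<1$, this differs from $W(r)$ by a constant independent of $r$. By the renewal–reward theorem, the case $\gamma=1$ amounts to minimizing the long-run average cost.

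The proof of Theorem 1 also applies to this stopped problem. Thus the optimal rule, which we use from now on, posts the whole queue exactly when
$$(b_0+b_1Q_t)P_t<w_g(Q_t),\qquad w_g(q)=W_g(q)-W_g(0).\tag{2}$$
Deleting the $q\ge1$ initial transactions, or posting them at time $1$, gives
$$aq\le w_g(q)\le aq+(b_0+b_1q)\mu.\tag{3}$$
In particular, rule (2) does empty the queue at cheap blocks.

**Property 1.** *For $g\le g'$ in $I$ and $r\ge0$,*
$$0\le W_g(r)-W_{g'}(r)\le ak(g'-g)\,\mathbb E[L^2].$$

*Proof.* See Appendix A. ∎

**Budget Balance.** Let $C(g)$ be the long-run cost per block under (2), and let $R(g)=g\lambda(g)-C(g)$ be the profit per block. We call $f^*\in I$ the *budget balance fee* if
$$\operatorname{sign}R(g)=\operatorname{sign}(g-f^*)\qquad\text{for all }g\in I.\tag{4}$$

**Theorem 2. Existence of the Budget Balance Fee.** *Under the price assumption, if $\gamma=1$ and $\lambda_0^2/(4k)\ge(b_0+b_1\lambda_0)\mu$, then some $f^*\in I$ satisfies (4).*

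*Proof.* Here $C(g)=W_g(0)/\mathbb E L$, which is continuous and nonincreasing by Property 1. So $R$ is continuous and strictly increasing on $I$. Comparison with posting at every block gives $C(g)\le(b_0+b_1\lambda_0)\mu$. Hence $R(0)\le0\le R(\lambda_0/(2k))$. ∎

**Congestion Control.** Given a target rate $\bar\lambda\in[\lambda_0/2,\lambda_0]$, the *congestion control fee* is $p^*=(\lambda_0-\bar\lambda)/k\in I$. It satisfies $\bar\lambda-\lambda(g)=k(g-p^*)$.

### 4.1 L2 Fee Mechanism

A *posting period* starts with an empty queue and ends at the next posting, $T$ blocks later. At fee $g$, its profit and spare capacity are
$$X(g)=gQ_T-\sum_{s=1}^Tc_s,\qquad Y(g)=\bar\lambda T-Q_T.$$
A *round* consists of $\kappa$ periods at one fee. These periods are i.i.d., and we write $\bar X,\bar Y$ for their averages.

Round $t\ge1$ has a mode $\delta_t$, equal to $1$ for budget balance and $0$ for congestion control. Put $i(t)=\sum_{s\le t}\delta_s$ and $j(t)=t-i(t)$. Take step sizes $\alpha_n=\alpha/(n+1)$ and $\beta_n=\beta/(n+1)$ with $\alpha,\beta>0$, and let $\Pi_I$ denote projection onto $I$. From any $\delta_1$ and any $f_1,p_1\in I$, the mechanism of [9] runs as follows.

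- **If $\delta_t=1$:** Charge $g_t=f_n$, where $n=i(t)$. Set $f_{n+1}=\Pi_I(f_n-\alpha_n\bar X)$, and switch mode exactly when $\bar Y<0$.
- **If $\delta_t=0$:** Charge $g_t=p_n$, where $n=j(t)$. Set $p_{n+1}=\Pi_I(p_n-\beta_n\bar Y)$, and switch mode exactly when $\bar X<0$.

### 4.2 Analysis

At a fixed fee $g$, define the drifts and switching probabilities
$$x(g)=\mathbb EX(g),\quad y(g)=\mathbb EY(g),\quad u(g)=\mathbb P(\bar X<0),\quad v(g)=\mathbb P(\bar Y<0).$$

**Proposition 1.** *Under the price assumption, for every $\gamma\in(0,1]$:*

1. *$K=\sup_{g\in I}\mathbb E[X(g)^2+Y(g)^2]$ is finite.*
2. *$x(g)$ has the sign of $R(g)$, and $y(g)$ has the sign of $g-p^*$.*
3. *The functions $x,y,u,v$ are continuous on $I$, and $u,v$ are positive.*

*Proof.* See Appendix A. ∎

If the two fees are frozen at $f^*$ and $p^*$, the mode is a Markov chain. It leaves $0$ with probability $u(p^*)$ and leaves $1$ with probability $v(f^*)$. Its stationary probabilities are
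$$\pi_f=\frac{u(p^*)}{u(p^*)+v(f^*)},\qquad \pi_p=1-\pi_f.$$

**Theorem 3. Fee Convergence.** *Let the price assumption hold, and let $\lambda_0/2\le\bar\lambda\le\lambda_0$. Suppose that either*

- *$\gamma=1$ and $\lambda_0^2/(4k)\ge(b_0+b_1\lambda_0)\mu$, or*
- *$\gamma<1$ and some $f^*\in I$ satisfies (4).*

*Then the following hold, the first three almost surely for each $\kappa\ge1$.*

1. *$i(t)\to\infty$ and $j(t)\to\infty$.*
2. *$f_n\to f^*$ and $p_n\to p^*$.*
3. *$i(t)/t\to\pi_f$ and $j(t)/t\to\pi_p$.*
4. *If $f^*\ne p^*$, then as $\kappa\to\infty$,*
$$|\pi_f-\mathbf 1\{f^*>p^*\}|=|\pi_p-\mathbf 1\{f^*<p^*\}|=O(1/\kappa).$$

*Proof.* See Appendix A. ∎

The density enters only through (4) and Proposition 1. The convergence proof therefore applies unchanged to any other nonnegative i.i.d. prices for which those statements hold.

## 5 Examples

**Negative Prices.** Take the untruncated Gaussian autoregression with $\gamma(1-\theta)=1/2$. Let $b_0=2$ and $b_1=1$, and let arrivals be Poisson with mean $\lambda<1/6$. Start from $(2,P)$ and let $P\to-\infty$. Since $P_t-(1-\theta)^tP$ does not depend on $P$, the cost of a policy is
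$$-|P|\;\mathbb E\sum_{t\ge0}2^{-t}(2+S_t)\mathbf 1_{\{S_t>0\}}+O(1),$$
uniformly over policies. A transaction posted at time $t$ contributes at most $3\cdot2^{-t}$ to the sum. So the expectation is at most $3+3\lambda$ if $S_0=0$, and at most $4+3\lambda$ if $S_0=2$. Taking $S_0=S_1=1$ achieves at least $9/2$. For sufficiently negative $P$, the only optimal action is therefore to post half the queue.

**Constant Prices.** Let $P_t\equiv\mu>0$ and $\lambda_0/2\le\bar\lambda<\lambda_0$. Take $\mu$ so small that the inequality in Theorem 2 holds and $(b_0+b_1)\mu<\min\{a,p^*\}$. Every block is cheap, so $X(g)\ge0$ for all $g$ near $p^*$. If $j(t)\to\infty$ and $p_n\to p^*$, the mechanism eventually stays in mode $0$, and $i(t)$ is bounded. Thus conclusions 1 and 2 of Theorem 3 cannot both hold for arbitrary i.i.d. prices.

**Discounting Without Budget Balance.** Fix $\gamma<1$, $b_1>0$, and parameters satisfying the inequality in Theorem 2. Take $a$ so small that $h=a/(b_1(1-\gamma))<\mu$. Holding $q$ transactions forever costs $aq/(1-\gamma)$, so $w_g(q)\le b_1hq$, and rule (2) posts only when $P_t<h$.

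Choose a positive density with mean $\mu$ for which $\eta=\mathbb P(P_t<h)$ satisfies $a(1-\eta)/\eta>\lambda_0/(2k)$. A transaction waits at least $(1-\eta)/\eta$ blocks on average, so its expected delay cost exceeds every fee in $I$. Hence $R<0$ throughout $I$, and $f^*$ does not exist.

## 6 Conclusion

For nonnegative Markov prices, threshold posting follows from deleting one transaction and postponing one batch. Under the hypotheses of Theorem 3, fee convergence follows from a balance of switches and a squared-distance estimate. We have not addressed fee convergence under correlated prices, where successive periods are no longer independent.

## A Proofs

**Proof of Theorem 1.** Fix $P$. If waiting is optimal at every queue length, then (1) never holds and we take $Q^*(P)=\infty$. Otherwise there are $1\le n\le m$ with
$$(b_0+b_1n)P\le W(m)-W(m-n).\tag{5}$$
Given any $r\ge0$, take a policy attaining $W(r+1)$, and let $\tau\in\{1,2,\dots,\infty\}$ be its first posting time. This is a stopping time of the prices and arrivals, so it can be used from any initial queue. Put
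$$D=\mathbb E\sum_{t<\tau}a\gamma^t,\qquad M=\mathbb E\bigl[\gamma^\tau P_\tau\mathbf 1_{\{\tau<\infty\}}\bigr].$$

*Delete one transaction.* Starting from $r$, imitate that policy but post one transaction fewer at $\tau$. This gives
$$W(r+1)-W(r)\ge D+b_1M.\tag{6}$$

*Postpone the batch.* Starting from $m$, hold $n$ transactions aside and post them at $\tau$. Treat all others by a policy attaining $W(m-n)$. This gives
$$W(m)-W(m-n)\le nD+(b_0+b_1n)M.\tag{7}$$

By (5) and (7), $(b_0+b_1n)(P-M)\le nD$. Hence $b_1(P-M)\le D$: this is trivial if $P\le M$, and otherwise follows by dropping $b_0$. Now (6) gives $W(r+1)-W(r)\ge b_1P$. Since $r$ was arbitrary, $F(r)=W(r)-b_1Pr$ is nondecreasing.

At queue length $q$, posting and leaving $r<q$ behind costs $b_1Pq+b_0P+F(r)$, which is least at $r=0$. Waiting costs $b_1Pq+F(q)$. So it is optimal to post everything when $F(q)>F(0)+b_0P$, and otherwise to wait. This is condition (1), and it is a threshold condition because $F$ is nondecreasing. ∎

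In the stopped problem of Section 4 we have $\tau\le L$. Both modified policies then still empty the queue at $L$, so the same proof works there for all $\gamma\in(0,1]$.

**Proof of Property 1.** Write the arrivals at fee $g$ as those at fee $g'$ plus an independent Poisson stream of rate $k(g'-g)$. A sequencer at fee $g'$ can simulate the extra stream, follow the optimal policy for $g$, and omit the simulated transactions. This proves the lower bound.

A sequencer at fee $g$ can separate out the extra stream by random thinning, hold it until $L$, and follow the optimal policy for $g'$ on the rest. Block $L$ is cheap, so each extra transaction costs at most $aL$ in all. Given $L$, their expected number is $k(g'-g)L$. This proves the upper bound. ∎

**Proof of Proposition 1.** Use the same prices for all fees, and set $A_t=N_t(\lambda(g))$ for independent unit-rate Poisson processes $N_t$.

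*Moments.* Let $U$ be the first cheap block $t\ge1$ with $N_{t-1}(\lambda_0/2)\ge1$, and put $H_n=\sum_{t<n}N_t(\lambda_0)$. The time $U$ is geometric, and for every fee $T\le U$ and $1\le Q_T\le H_U$. By (2) and (3), $c_t\le(a+(b_0+b_1)\mu)Q_t$. So $|X(g)|+|Y(g)|$ is at most a fixed multiple of $UH_U$. By Cauchy–Schwarz,
$$\mathbb E[(UH_U)^2]\le\sum_{n\ge1} n^2\,\mathbb E[H_n^4]^{1/2}\,\mathbb P(U=n)^{1/2}<\infty.$$

*Signs.* The renewal–reward theorem gives $x(g)=\mathbb E[T]\,R(g)$ and $y(g)=\mathbb E[T]\,k(g-p^*)$.

*Continuity.* Fix $g$. Almost surely, no $N_t$ jumps at $\lambda(g)$, and $(b_0+b_1q)P_t\ne w_g(q)$ for all $t,q\ge1$. Each $w_g(q)$ is continuous in $g$ by Property 1, and a round has finitely many blocks. Thus, almost surely, all fees close enough to $g$ produce the same arrivals and postings throughout the round. On this neighborhood $Y,\bar Y$ are constant and $X,\bar X$ are continuous.

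Moreover, $\bar X\ne0$ almost surely at $g$, because $\bar X$ equals one of countably many nonconstant affine functions of finitely many prices. Dominated convergence now shows that $x,y,u,v$ are continuous at $g$.

*Positivity.* We have $Y<0$ if $A_0>\bar\lambda$ and block $1$ is cheap. For $X$, choose an integer $m>g/a$. Suppose that a single transaction arrives, meets $m$ prices above $\mu+a/(b_0+b_1)$, and then meets a cheap block, with no further arrivals. By (3) it waits $m$ blocks, so $X\le g-am<0$. Each of these two events has positive probability, and so does its repetition in $\kappa$ consecutive periods. ∎

**Proof of Theorem 3.** Condition (4) holds, by Theorem 2 or by hypothesis.

First, given the history before round $t$, the increment $\delta_{t+1}-\delta_t$ has mean $(1-\delta_t)u(g_t)-\delta_tv(g_t)$. These increments telescope to a bounded sum, and a martingale with bounded increments is $o(t)$ almost surely. Therefore
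$$\sum_{n\le j(t)}u(p_n)-\sum_{n\le i(t)}v(f_n)=o(t)\qquad\text{almost surely.}\tag{8}$$
By Proposition 1, $u$ and $v$ are bounded away from zero on $I$. If either counter stayed bounded, one sum would be bounded and the other would grow linearly, contradicting (8). This proves conclusion 1.

Second, let $\mathcal G_n$ be the history before the $n$-th budget balance round. Put $e_n=(f_n-f^*)^2$ and $d(g)=(g-f^*)x(g)$. By (4) and Proposition 1, $d$ is continuous, and positive except at $f^*$. Projection onto $I$ does not increase the distance to $f^*$, so
$$\mathbb E[e_{n+1}\mid\mathcal G_n]\le e_n-2\alpha_nd(f_n)+K\alpha_n^2.$$
Consequently
$$e_n+2\sum_{m<n}\alpha_md(f_m)+K\sum_{m\ge n}\alpha_m^2$$
is a nonnegative supermartingale, and it converges almost surely. It follows that $\sum_m\alpha_md(f_m)<\infty$ and that $e_n$ converges. A positive limit would eventually keep $d(f_n)$ bounded away from zero, contradicting $\sum_m\alpha_m=\infty$. Hence $f_n\to f^*$. The same argument with $y$ and $\beta_n$ gives $p_n\to p^*$.

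Third, by these limits and the continuity of $u$ and $v$, equation (8) becomes
$$j(t)\,u(p^*)-i(t)\,v(f^*)=o(t).$$
Together with $i(t)+j(t)=t$, this is conclusion 3.

Fourth, $\bar X$ and $\bar Y$ have variance at most $K/\kappa$, while $K,x,y,f^*,p^*$ do not depend on $\kappa$. If $f^*>p^*$, then $x(p^*)<0<y(f^*)$, and Chebyshev's inequality gives
$$1-u(p^*)\le\frac{K}{\kappa\,x(p^*)^2},\qquad v(f^*)\le\frac{K}{\kappa\,y(f^*)^2}.$$
Thus $\pi_p=O(1/\kappa)$. If $f^*<p^*$, both signs reverse. The same bounds then apply to $u(p^*)$ and $1-v(f^*)$, and give $\pi_f=O(1/\kappa)$. ∎
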